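# Minimizing the overshoot in the learning process of real-time search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper-bounded LRTA\* keeps each trial within a factor $1+\delta$ of a known route, and converges to an optimal route in undirected spaces when $\delta\ge2$. We study how much slack a given state space really needs, when the cost guarantee must hold unconditionally and learning must succeed from every initial route. We present a real-time algorithm that converges to an optimal route whenever any problem solver with the same guarantee and look-ahead can. For finite undirected graphs and look-ahead one, we characterize the least slack that serves all start–goal pairs. Up to a logarithmic factor and the largest action cost, it is the amount by which two balls must be enlarged to connect their intersection. As a consequence, every fixed $\delta\in(0,2]$ suffices with high probability in gridworlds whose free cells form a supercritical percolation. With independent bounded costs, $\delta=O(L^{-1/2}\log^2L)$ suffices at distance $L$. In a directed lattice with exponential weights and look-ahead two, the required additive slack is $L^{1/3+o(1)}$.

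*Keywords:* Real-time heuristic search; Convergence process; Safe exploration; First-passage percolation

## 1. Introduction

A real-time search agent [16] improves its route by solving the same task repeatedly. To improve it must explore, and a trial spent exploring can be much worse than the one before it. Shimbo and Ishida [21] identified this instability and proposed *upper-bounded LRTA\** to control it. If a route of cost $U$ is known, their algorithm finishes the next trial at cost at most $(1+\delta)U$. We call the permitted overshoot, here $\delta U$, the *slack*.

They proved convergence to an optimal route for undirected spaces and $\delta\ge2$. This slack pays for walking to the end of an alternative, returning to the start, and taking the known route after all. The user must therefore accept trials three times as long as a route already in hand. Irreversible actions were left as an open direction.

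On a long cycle, such round trips cannot be avoided. In a richer space, however, a route can be shifted sideways a little at a time, and each shift reveals new ground. The danger is that this process stops at a route that is only locally best. This paper determines when it does. Throughout, the problem solver starts with some route, must honor its cost guarantee in every state space, and is asked to succeed from every initial route.

We first present *saturating search*, which keeps two estimates and a time stamp per state and works only within its look-ahead. In any state space, directed or not, it needs no more slack than any other problem solver with the same look-ahead (Theorem 3.6).

Our main result expresses this slack through distances alone. In a finite undirected graph, let $\beta$ be the amount by which two balls of equal radius may have to be enlarged before the points of their intersection become connected. With look-ahead one, the least slack that serves all start–goal pairs equals $\beta$, up to a logarithmic factor and the largest action cost (Theorem 4.5).

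We then evaluate the slack in random domains, as the distance $L$ to the goal grows. In the gridworld with supercritical free cells, any fixed $\delta\in(0,2]$ yields an *exactly* optimal route with probability tending to one. With independent bounded costs, $\delta$ can be as small as $O(L^{-1/2}\log^2L)$ (Theorem 5.3). For an exactly solvable lattice in which every action is irreversible, and look-ahead two, we find the sharp exponent: the slack is $L^{1/3+o(1)}$ (Theorem 5.4).

Section 2 reviews upper-bounded LRTA\* and its behavior for small $\delta$. Section 3 introduces saturating search, and Section 4 proves the characterization. Section 5 treats random domains. Section 6 discusses related work, and Section 7 concludes.

## 2. Upper-bounded LRTA\*

### 2.1. State space and look-ahead

We use the notation of [21]. A state space $(X,A,k,s,G)$ has states $X$, actions $A$, costs $k$, an initial state $s$, and a set $G\not\ni s$ of goals. It is *undirected* if every action has a reverse of equal cost. The set $X$ may be infinite.

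**Assumption 2.1.** Each state has finitely many successors, and each action costs at least 1.

**Assumption 2.2.** A goal is reachable from each state.

Paths may repeat states, and $k(P)$ is the cost of a path $P$. The cheapest cost from $x$ to a goal is $h^*(x)$. A *route* is a path from $s$ whose last state, and no other, is a goal. In each *trial* the problem solver traverses a route.

Fix a look-ahead depth $\lambda\ge1$. In a non-goal state $x$, the problem solver sees the set $\mathrm{View}(x)$ of actions that leave states fewer than $\lambda$ moves from $x$. It sees their costs and endpoints, recognizes goals, and in an undirected space also knows the reverse actions. It may be given admissible heuristic values. The setting of [21] is $\lambda=1$.

### 2.2. The per-trial guarantee

An episode begins with an *initial route* $P$ without repeated states, obtained for example by erasing the loops of a first trial. A *slack function* is a nondecreasing function $B\ge0$, such as $B(U)=\delta U$ or a constant.

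**Definition 2.3.** A problem solver is *$B$-safe* if, in every state space and for every initial route $P$, each of its trials costs at most $k(P)+B(k(P))$ with probability one. When the space under study is undirected, we demand this only in undirected spaces.

A safe problem solver may use any amount of memory, computation and randomness.

Upper-bounded LRTA\* maintains upper bounds $u(x)\ge h^*(x)$ and a remaining budget $\theta$, which starts each trial at $(1+\delta)u(s)$. It moves only to states in
$$\mathrm{Safe}(x,\theta)=\{y\in\mathrm{Succ}(x): k(x,y)+u(y)\le\theta\}.$$
Among these it minimizes $k(x,y)+h(y)$, where $h$ is the lower bound learned by LRTA\*.

### 2.3. The learning process under small slack

Fix $\delta<2$ and a large $n$. All edges in the following example are undirected and have unit cost. The initial route is $s=v_0,v_1,\dots,v_n$. A bypass of four edges joins $v_1$ to $v_6$, and a dead-end corridor of length $n$ is attached to $s$. Initially $h=0$ in the corridor and $h=h^*$ elsewhere.

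The problem solver cannot go deeper than $\delta n/2$ into the corridor. The estimate of the first corridor state therefore never exceeds $\delta n/2$, which is less than $h(v_1)=n-2$. Hence at $s$ it enters the corridor whenever that is safe, and it leaves for $v_1$ with less than 2 units to spare. It never enters the bypass.

A slack of 2 would have been enough, since one step into each end of the bypass reveals all of it. The slack is instead spent, trial after trial, on an attractive region that cannot be finished.

## 3. Saturating real-time search

### 3.1. Closed sets and traps

For a set $K$ of non-goal states, let $[K]$ be the graph formed by the actions seen from $K$. Let $U(K)$ be the cost of its cheapest route.

**Definition 3.1.** The set $K$ is *$b$-closed* if $U(K)<\infty$ and every route in $[K]$ of cost at most $U(K)+b$ has all its non-goal states in $K$. It is a *trap* for $B$ if it is $B(U(K))$-closed and $U(K)>h^*(s)$.

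Any route $P$ generates a $b$-closed set. Start with the non-goal states of $P$. Repeatedly add the non-goal states of all routes in the current graph $[K]$ that cost at most $k(P)+b$. We call the union the *$b$-closure* of $P$, and we call $P$ and the routes used *admitted*. The cheapest route in the graph of the closure is admitted.

**Proposition 3.2.** *In an undirected space, if $K$ is $b$-closed and $b\ge2h^*(s)$, then $U(K)=h^*(s)$.*

**Proof.** We have $s\in K$. Suppose a prefix of an optimal route lies in $K$, and the next state $y$ is not a goal. Follow the prefix to $y$, return to $s$, and take the cheapest route of $[K]$. This is a route in $[K]$ of cost at most $U(K)+b$, so $y\in K$. By induction the optimal route lies in $[K]$. □

### 3.2. The algorithm

Besides $u$, the algorithm stores in $e(x)$ the largest budget with which nothing remains to be learned from $x$.

**Algorithm 1** (*Saturating search*). Set $u=0$ at goals, let $u(x)$ be the remaining cost along $P$ for $x\in P$, and set $u=\infty$ elsewhere. Set $e\equiv-1$. Each trial proceeds as follows.

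1. Set $x\leftarrow s$ and $\theta\leftarrow u(s)+B(u(s))$.
2. Repeat until $x\in G$:
   - (a) *Value update.* Apply $u(v)\leftarrow\min\{u(v),\,k(v,v')+u(v')\}$ to the actions $(v,v')\in\mathrm{View}(x)$ until nothing changes. If any value changed, reset $e\equiv-1$.
   - (b) *Action selection.* If some non-goal $y\in\mathrm{Safe}(x,\theta)$ has $e(y)<\theta-k(x,y)$, choose any such $y$. Otherwise set $e(x)\leftarrow\max\{e(x),\theta\}$ and choose a successor $y$ minimizing $k(x,y)+u(y)$.
   - (c) *Execution.* Set $\theta\leftarrow\theta-k(x,y)$ and $x\leftarrow y$.

A reset takes constant time: increment a counter, and read entries stamped with an older count as $-1$. The work per move thus depends only on the size of the view.

### 3.3. Completeness and convergence

**Lemma 3.3.** *Each trial reaches a goal at cost at most $u(s)+B(u(s))$, where $u(s)$ is taken at the start of the trial. In particular, Algorithm 1 is $B$-safe.*

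**Proof.** Every non-goal $x$ with finite $u(x)$ has a successor $y$ with $k(x,y)+u(y)\le u(x)$. This is the anti-consistency of [21]. It holds initially and survives every update. Hence both cases of step (b) preserve $\theta\ge u(x)\ge0$. Each move lowers $\theta$ by at least 1, so the trial ends within its budget. Finally, $u(s)\le k(P)$ at all times. □

**Theorem 3.4.** *After finitely many trials the tables stop changing, and every later trial costs exactly $U=u(s)$. There is a $B(U)$-closed set $K$ with $U(K)=U$, each state of which is reachable from $s$ through non-goal states at cost at most $U+B(U)$.*

**Proof.** The way $e$ is set and reset gives the following invariant.

(I) If $e(x)\ge\theta\ge0$, then $u(v)\le k(v,v')+u(v')$ for all $(v,v')\in\mathrm{View}(x)$, and every non-goal $y\in\mathrm{Safe}(x,\theta)$ has $e(y)\ge\theta-k(x,y)$.

By Lemma 3.3, only finitely many states are ever seen. Each finite $u(v)$ is the cost of a path from $v$, and only finitely many such costs lie below any bound. So $u$ changes finitely often.

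Consider a trial that starts with $e(s)<\theta$ and does not change $u$. When it first executes the second case of step (b), it has $e(x)<\theta$, so $e(x)$ increases. Between changes of $u$ only finitely many budgets occur. Hence some trial starts with $e(s)\ge\theta$. By (I), that trial and all later ones change nothing and always minimize $k(x,y)+u(y)$. They cost at most $U$.

Let $K$ consist of the non-goal states reachable from $s$ by safe moves with initial budget $U+B(U)$. By (I), every action of $[K]$ satisfies $u(v)\le k(v,v')+u(v')$. Along any route in $[K]$, therefore, $u$ is at most the remaining cost. Such a route costs at least $U$. If it costs at most $U+B(U)$, all its moves are safe, so its non-goal states lie in $K$. The converged trials lie in $[K]$, which gives $U(K)=U$. □

### 3.4. Optimality

**Lemma 3.5.** *Let $K$ be a trap for $B$, and let $P$ be a cheapest route in $[K]$. A $B$-safe problem solver started with $P$ almost surely never traverses an optimal route.*

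**Proof.** Build a second state space from $[K]$. Take each non-goal state $z$ of $[K]$ that cannot be reached from $K$ in fewer than $\lambda$ moves, and join it to a new goal at cost $h^*(z)+k(P)+B(k(P))$. Assumption 2.2 holds in this space. Views from $K$ are unchanged, and admissible heuristic values remain admissible.

Until it enters a non-goal state outside $K$, the problem solver behaves identically in the two spaces. In the second space, every route through such a state costs more than $k(P)+B(k(P))$, either by closedness or because it uses a new action. Safety therefore forbids this move. Hence all trials lie in $[K]$ and cost at least $U(K)>h^*(s)$. □

**Theorem 3.6.** *For any state space, look-ahead depth and slack function $B$, the following are equivalent.*

1. *There is no trap for $B$.*
2. *From every initial route, every run of Algorithm 1 converges to optimal routes.*
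3. *For every initial route, some $B$-safe problem solver traverses an optimal route with positive probability.*

**Proof.** Theorem 3.4 gives (1)⇒(2), Lemma 3.3 gives (2)⇒(3), and Lemma 3.5 gives (3)⇒(1). □

### 3.5. Summary and discussion

By Proposition 3.2, Algorithm 1 retains the guarantee of [21] for $\delta\ge2$. If the update rule is also applied backwards along each finished trial, the proofs are unchanged and $u(s)$ is at most the cost of every earlier trial. The learning curve is then nonincreasing up to the slack.

We have not optimized the number of trials. Suppose the costs are integers at most $\kappa$, the first budget is $\theta_0$, and $N$ states are seen or lie on $P$. Each finite $u(v)$ is the cost of a simple path, so $u$ changes at most $\kappa N^2$ times, and $O(\kappa N^3\theta_0)$ trials suffice. A problem solver that plans on a map between trials reaches a closed set within $N$ trials, by always taking a route that violates closedness.

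## 4. The slack of an undirected graph

Traps are defined through arbitrary sets of states, so their absence is hard to verify. This section replaces them by a condition on distances.

### 4.1. Lenses

Let $\lambda=1$, and let $\Gamma$ be a connected undirected graph with distance $d$ and costs at most $\kappa$. Then $[K]$ consists of the edges with an endpoint in $K$. We write $d_K$ for distance in $[K]$.

The *task* $(s,t)$ is the state space obtained by attaching a goal to $t$ by a unit edge. The problem solver may thus pass through $t$ before finishing. Let $B^*(\Gamma)$ be the infimum of the constant slacks for which no task has a trap. By Theorem 3.6, this is the threshold for safe learning in $\Gamma$.

**Definition 4.1.** The *lens* with centers $x,y$ and radius $\rho$ is
$$\mathrm{Lens}(x,y,\rho)=\{m: d(x,m)\le\rho,\ d(y,m)\le\rho\}.$$
It has *gap at most $\gamma$* if any two of its states are joined by a path inside $\mathrm{Lens}(x,y,\rho+\gamma)$. For finite $\Gamma$, the *lens gap* $\beta(\Gamma)$ is the least $\gamma\ge0$ that serves for all lenses.

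A tree has lens gap 0. A cycle of $n$ unit edges has lens gap about $n/4$.

### 4.2. Small gaps exclude traps

Fix $K$. A pair $(x,y)$ has *room* $r\ge0$ if $d_K(x,y)<\infty$ and every $x$–$y$ path in $[K]$ of cost at most $d_K(x,y)+r$ has all its states in $K$. In particular, $x,y\in K$.

**Lemma 4.2.** *Suppose $(x,y)$ has room $r$.*

1. *If $z,z'$ occur in this order on an $x$–$y$ path in $[K]$ of cost at most $d_K(x,y)+c$, where $c\le r$, then $(z,z')$ has room $r-c$.*
2. *Every path of $\Gamma$ that starts at $x$ or $y$ and costs at most $r/2$ lies in $K$.*

**Proof.** For (1), replace the part between $z$ and $z'$ by any path in $[K]$ of cost at most $d_K(z,z')+r-c$. The result costs at most $d_K(x,y)+r$. For (2), use induction along the path, walking out and back as in Proposition 3.2. □

The next lemma is the central step. We slide the midpoint of the known path toward the midpoint of a true shortest path. After each shift, the two halves are repaired recursively. They are repaired one at a time, so the losses add over the levels of the recursion and not over its branches.

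**Lemma 4.3.** *Suppose that all lenses with centers in $K$ and radius at most $R$ have gap at most $\gamma$. Put $a=2\gamma+3\kappa$, and let $j\ge0$ be an integer. If $d_K(x,y)\le\min\{R,(1+2^j)a\}$ and $(x,y)$ has room $(4+j)a$, then $d_K(x,y)=d(x,y)$.*

**Proof.** We use induction on $j$. For $j=0$, a shortest path costs at most $2a$, and Lemma 4.2(2) puts it in $K$.

Let $j\ge1$ and $\ell=d_K(x,y)$. We may assume $\ell>2a$. Put $\rho=(\ell+\kappa)/2$. Every path of cost at most $\ell$ has a state that splits it into two parts of cost at most $\rho$. Choose such a state $m_0$ on a shortest $x$–$y$ path of $[K]$, and such a state $m_*$ on a shortest $x$–$y$ path of $\Gamma$. Both belong to $\mathrm{Lens}(x,y,\rho)$. So there is a path $m_0,m_1,\dots,m_n=m_*$ inside $\mathrm{Lens}(x,y,\rho+\gamma)$.

We show, successively for $i=0,\dots,n$, that
$$d_K(x,m_i)\le\frac{\ell+a}2,\qquad d_K(m_i,y)\le\frac{\ell+a}2,\tag{1}$$
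and that both of these distances are exact. For $i=0$, the choice of $m_0$ gives (1).

Assume (1) for $i$. Then $m_i$ lies on an $x$–$y$ path in $[K]$ of cost at most $\ell+a$. By Lemma 4.2(1), both $(x,m_i)$ and $(m_i,y)$ have room $(3+j)a$. Moreover $(\ell+a)/2\le\min\{R,(1+2^{j-1})a\}$. The hypothesis for $j-1$ shows that both distances are exact, so they are at most $\rho+\gamma$.

If $i<n$, the edge $(m_i,m_{i+1})$ is in $[K]$ because $m_i\in K$. The two distances for $m_{i+1}$ are therefore at most $\rho+\gamma+\kappa=(\ell+a)/2$. This is (1) for $i+1$.

At $i=n$ we obtain $d_K(x,y)\le d(x,m_*)+d(m_*,y)=d(x,y)$. □

### 4.3. The characterization

Conversely, a lens with a large gap creates a trap in some task.

**Lemma 4.4.** *If no task in a finite graph $\Gamma$ has a trap for the constant slack $b$, then $\beta(\Gamma)\le2b+7\kappa$.*

**Proof.** See Appendix A.1. □

**Theorem 4.5.** *Let $\Gamma$ be a finite connected undirected graph with diameter $D$, costs at most $\kappa$ and lens gap $\beta$. Put $a=2\beta+3\kappa$. For look-ahead one,*
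$$\frac{\beta-7\kappa}{2}\ \le\ B^*(\Gamma)\ \le\ a\Bigl(5+\max\Bigl\{0,\log_2\frac Da\Bigr\}\Bigr).$$

**Proof.** The lower bound is Lemma 4.4. For the upper bound, let $j$ be the least nonnegative integer with $2^ja\ge D$. Suppose $K$ is a trap in the task $(s,t)$ for a slack $b\ge(4+j)a$. Then $(s,t)$ has room $b$, and $d_K(s,t)>d(s,t)$.

On a shortest $s$–$t$ path of $[K]$, let $y$ be the first state with $d_K(s,y)>d(s,y)$. Then $d_K(s,y)\le D+\kappa\le(1+2^j)a$. By Lemma 4.2(1), the pair $(s,y)$ has room $b$. This contradicts Lemma 4.3. □

In particular, for any family of graphs with $\kappa=o(D)$, a slack of $o(D)$ suffices if and only if $\beta=o(D)$.

## 5. Evaluation in random domains

### 5.1. Problem domains

In the following domains a trial ends on first arrival at the goal, as in [21].

**Gridworld with obstacles.** Each cell of $\mathbb Z^\nu$, $\nu\ge2$, is free independently with probability $p\in(p_c,1)$, where $p_c$ is the site percolation threshold. Moves between adjacent free cells cost 1. In the plane $p_c\approx0.593$ numerically, and the experiments of [21] use $p=0.65$.

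**Gridworld with random costs.** All cells of $\mathbb Z^\nu$, $\nu\ge2$, are free. The edges have independent, identically distributed costs in $[1,\kappa]$.

In both gridworlds the goal is the origin, $\|s\|_1=L$, and $\lambda=1$.

**Directed lattice.** The states are $\{0,\dots,L\}^2$ with $L$ even, the initial state is $(0,0)$, and the goal is $(L,L)$. Each action increases one coordinate by 1. Entering $v$ costs $M-\omega_v$, where the *weights* $\omega_v$ are independent exponential variables of mean 1, and $M=1+\max_v\omega_v$. All routes have $2L$ moves, so $M$ does not affect additive slack. Here $\lambda=2$.

### 5.2. The gridworlds

Let $\Gamma$ be the infinite component that remains after the origin is deleted. Given a norm $\mu$, call $\Gamma$ *$(n,E)$-flat* if two conditions hold in the box $[-n,n]^\nu$:

- $|d(x,y)-\mu(x-y)|\le E$ for all states $x,y$ of $\Gamma$ in the box;
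- every point of the box is within $\mu$-distance $E$ of such a state.

**Lemma 5.1.** *Each gridworld model has a norm $\mu$ for which the following hold with probability tending to one as $L\to\infty$.*

1. *With obstacles, $\Gamma$ is $(cL,\eta L)$-flat, for any fixed $c,\eta>0$.*
2. *With random costs, $\Gamma$ is $(n,C\sqrt n\log n)$-flat for all $n\ge L$, for a suitable constant $C$.*

**Proof.** (1) Supercritical percolation has a unique infinite cluster $I$. We use two known facts about its distance $d$ (see [11], and [2] for the second fact in the bond model). First, given $0\in I$, almost surely $d(0,x)/\mu(x)\to1$ as $x\to\infty$ in $I$. Second, with probability tending to one as $R\to\infty$, any two states of $I$ in a given box of radius $R$ are at distance at most $CR$.

Fix $\eta'>0$. Call $z\in I$ *good* if $|d(z,y)-\mu(y-z)|\le\eta'\|y-z\|_1+r_0$ for all $y\in I$. For a large constant $r_0$, a given cell is good with positive probability.

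Cover the large box by a bounded number of subboxes of radius about $\eta'L$. By ergodicity, with probability tending to one each subbox contains a good state and satisfies the second fact. Replacing $x$ by a good state of its subbox shows that $|d(x,y)-\mu(x-y)|=O(\eta'L)$. Now take $\eta'$ small. Blocking the origin multiplies the probability of any event by at most $1/(1-p)$, so the conclusion applies to $\Gamma$.

(2) Kesten [15] and Alexander [1] proved, for $\|x\|_1\ge2$, that
$$\Pr\bigl(|d(0,x)-\mathbb E\,d(0,x)|\ge t\|x\|_1^{1/2}\bigr)\le Ce^{-ct},$$
$$0\le\mathbb E\,d(0,x)-\mu(x)\le C\|x\|_1^{1/2}\log\|x\|_1 .$$
Let $t$ be a large multiple of $\log n$, and sum over all pairs in the box and all integers $n\ge L$. Deleting the origin changes distances by at most $4\kappa$. □

Balls of a norm are convex, so flatness forces small lens gaps.

**Lemma 5.2.** *Suppose $s\in\Gamma$ and $\Gamma$ is $(n,E)$-flat, where $E$ is at least $\kappa$ and at least the $\mu$-distance between any two neighbors of the origin. Let Algorithm 1, with $B(U)=\delta U$ and $\delta\le2$, converge to cost $U$. If $2E\le U\le n/6$ and $\delta U\ge100E\log_2(U/E)$, then $U=h^*(s)$.*

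**Proof.** Let $K$ be the set from Theorem 3.4. Since $L\le U$, it lies within $4U$ of the origin. Every lens with centers $x,y\in K$ and radius $\rho\le2U$ therefore lies in the box.

Take two states of such a lens. By convexity, each point on the straight segment between them is within $\mu$-distance $\rho+E$ of both $x$ and $y$. Choose points along the segment at $\mu$-spacing at most $E$, and replace each intermediate point by a state within $\mu$-distance $E$. These states lie in $\mathrm{Lens}(x,y,\rho+3E)$, and consecutive ones are at distance at most $4E$. Joining them by shortest paths shows that the gap is at most $5E$.

Let $t_1$ and $t_2$ be the last non-goal states of the converged route and of an optimal route. Both are in $\Gamma$, and $d(t_1,t_2)\le2E$. Within $\Gamma$, the pair $(s,t_1)$ has room $\delta U$. By Lemma 4.2, a shortest path from $t_1$ to $t_2$ lies in $K$, and $(s,t_2)$ has room $\delta U-4E$. Also $d_K(s,t_2)\le2U$.

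Apply Lemma 4.3 with $R=2U$ and $a=10E+3\kappa\le13E$. It requires room at most $13E(5+\log_2(U/E))$, which is available. Hence $d_K(s,t_2)=d(s,t_2)$, and $[K]$ contains an optimal route. □

**Theorem 5.3.** *Let $B(U)=\delta U$ with $0<\delta\le2$. With probability tending to one as $L\to\infty$, Algorithm 1 converges to an optimal route from every initial route*

1. *in the gridworld with obstacles, for every fixed $\delta$;*
2. *in the gridworld with random costs, whenever $\delta\ge CL^{-1/2}\log^2L$, where $C$ depends only on $\nu$ and the cost distribution.*

**Proof.** (1) If a route exists and $s\notin\Gamma$, then deleting the origin leaves $s$ in a finite cluster of at least $L$ cells. The probability of this tends to zero. So assume $s\in\Gamma$. Flatness gives $h^*(s)\le C_1L$ for a constant $C_1$.

If the converged cost satisfies $\delta U\ge2h^*(s)$, apply Proposition 3.2. Otherwise $L\le U\le2C_1L/\delta$. Apply Lemma 5.2 with $n=12C_1L/\delta$ and $E=\eta L$, where $\eta\le1/2$ is so small that $100\eta\log_2(2C_1/(\delta\eta))\le\delta$.

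(2) Apply Lemma 5.2 with $n=6U$ and $E=O(\sqrt U\log U)$. It suffices that $\delta\ge CU^{-1/2}\log^2U$. For large $L$ this follows from $U\ge L$. □

With obstacles, the probability that a route exists is bounded away from zero. Part (1) therefore also holds conditionally on solvability.

### 5.3. The directed lattice

In the directed lattice no move can be undone. A look-ahead of two still lets the problem solver replace a corner of its route by the opposite corner, and this is enough. Sharper estimates are known for this model, and they determine the exponent.

**Theorem 5.4.** *Consider the directed lattice with look-ahead two and a constant slack function $b=b(L)$. There is a constant $C$ such that the following hold with probability tending to one.*

1. *If $b\ge CL^{1/3}\log^3L$, Algorithm 1 converges to the optimal route from every initial route.*
2. *If $b=o(L^{1/3})$, there is an initial route, depending on the weights, from which no $b$-safe problem solver ever traverses the optimal route.*

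**Proof.** See Appendices A.2 and A.3. □

## 6. Related work

### 6.1. Stability in real-time search

The per-trial guarantee, the upper bounds $u$, anti-consistency and safe successors are all due to Shimbo and Ishida [21]. Algorithm 1 keeps these and changes how the slack is spent. Bulitko's $\gamma$-Trap [7] and its successor LRTS [9] improve measured stability through backtracking. Bulitko and Bulitko [8] bound the cost of the resulting solution path, without counting backtracking moves. These works do not determine the slack that a particular space requires.

### 6.2. Piecemeal and safe exploration

Piecemeal and tethered exploration [3,6,12] also limit individual excursions. There the limit is generous enough to reach every relevant state, and the aim is to reduce total travel.

Sui et al. [22] and Turchetta et al. [23] measure success against the closure that can be reached safely from an initial set. Section 3 follows the same principle. Sections 4 and 5 address the further question of when the closure contains the global optimum. Rosolia and Borrelli [20] obtain nonincreasing trial costs in iterative control, with optimality of the limit under convexity assumptions. The lens gap plays the role of convexity here, and Theorem 4.5 shows that it is also necessary.

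### 6.3. Energy barriers and path deformation

The idea that barriers between paths in a random medium grow like the fluctuations of their energy goes back to Huse and Henley [14]. Mikheev, Drossel and Kardar [18] supported it by scaling arguments and simulations. They shift midpoints recursively for an upper bound, and use the energy profile along a cross-section for a lower bound. We borrow both devices. Our contribution is to turn them into a two-sided theorem for arbitrary graphs and into rigorous bounds for all safe problem solvers.

Related notions are the homotopy height of planar graphs [13] and the falsification by fellow traveler property of groups [19]. Both concern the deformation of a single path, whereas a learning agent retains what it has seen.

## 7. Summary and future directions

The slack $2U$ of upper-bounded LRTA\* reflects the worst case. Saturating search uses the least slack that each state space allows, and in undirected graphs that slack is governed by the connectivity of lenses. In random gridworlds the relative overshoot can vanish while the learned route remains exactly optimal.

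Several questions remain. The algorithm finds an optimal route but does not certify it, and our bound on its number of trials is crude. The lower bounds choose the initial route adversarially. We do not know whether the logarithm in Theorem 4.5 is needed. Finally, we expect the exponent $1/3$ in the undirected planar gridworlds as well, but have proved only the upper bounds of Theorem 5.3 there.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.4

Fix $p,q\in\mathrm{Lens}(x,y,\rho)$ and put $c=b+2\kappa$. Let $p=z_0,z_1,\dots,z_n=q$ be a shortest path from $p$ to $y$, followed by a shortest path from $y$ to $q$. Each $z=z_i$ satisfies
$$d(z,y)\le\rho,\qquad d(x,z)+d(z,y)\le2\rho.\tag{A.1}$$

Call an $x$–$z$ path *short* if it costs at most $d(x,z)+c$. The *position* of an occurrence of a state $v$ on it is the cost of the preceding part. This position lies in $[d(x,v),\,d(x,v)+c]$. The *marker* of the path is its last state with position at most $\rho$.

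The marker either ends the path or has position greater than $\rho-\kappa$. In both cases, (A.1) shows that it belongs to $\mathrm{Lens}(x,y,\rho+c+\kappa)$. Its position lies in $[\rho'-\kappa,\,\rho'+c]$, where $\rho'=\min\{\rho,d(x,z)\}$.

Call two markers *linked* if they are joined by a path inside $\mathrm{Lens}(x,y,\rho+2b+7\kappa)$. This relation is transitive. Markers at distance at most $2c+3\kappa$ are linked, because each state of a shortest path between them is within $c+3\kappa/2$ of one of them.

We construct shortest $x$–$z_i$ paths $Q_i$ whose markers are all linked. Since the marker of $Q_0$ is $p$ and that of $Q_n$ is $q$, this proves the lemma.

Choose $Q_0$ arbitrarily. Given $Q_i$, append the edge to $z=z_{i+1}$. The resulting path $P$ costs at most $d(x,z)+2\kappa$, and its marker is within $\kappa$ of the marker of $Q_i$. Form the $b$-closure of $P$ in the task $(x,z)$, omitting the final goal edge from the notation. All admitted paths are short. The closure is not a trap, so some admitted path is a shortest path. Take it as $Q_{i+1}$.

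It remains to link the marker $m$ of each newly admitted path $Q$ to an earlier marker. Each edge of $Q$ has an endpoint in the set built so far, and that set contains $x$. So $m$, or a state next to it on $Q$, lies on an earlier admitted path $Q'$. Call this state $v$.

The position of $v$ on $Q$ lies in $[\rho'-2\kappa,\,\rho'+c+\kappa]$, and its position on $Q'$ differs from this by at most $c$. Hence $v$ is within $2c+2\kappa$ of the marker of $Q'$. The two markers are at distance at most $2c+3\kappa$, so they are linked. □

### A.2. Proof of Theorem 5.4(1)

The *weight* of a path is the sum of $\omega_v$ over the states it enters, so cheaper routes are heavier. Let $T(x,y)$ and $T_K(x,y)$ be the largest weight of an $x$–$y$ path in the lattice and in $[K]$, respectively. A path of weight $T(x,y)$ is a *geodesic*. The *deficit* of a pair is $T-T_K$.

If $y-x=(n_1,n_2)$, define its length $\ell=n_1+n_2$, its slope $\sigma=(n_1-n_2)/\ell$, and
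$$f(x,y)=(\sqrt{n_1}+\sqrt{n_2})^2=\ell\varphi(\sigma),\qquad\varphi(\sigma)=1+\sqrt{1-\sigma^2}.$$

**Estimates.** For $1/100\le n_1/n_2\le100$, it is known that
$$\Pr\bigl(|T-f|\ge t\ell^{1/3}\bigr)\le Ce^{-ct}$$
([17]; see also [4]). Extend the weights to all of $\mathbb Z^2$. With probability tending to one, all weights in $[0,2L]^2$ are at most $w=\lceil3\log L\rceil$, and all such pairs in $[0,2L]^2$ satisfy
$$|T-f|\le E,\qquad E=\lceil C'L^{1/3}\log L\rceil.\tag{A.2}$$
We work on this event, with $L$ large. If $n_2<n_1/100$, we compare with the displacement $(n_1,\lceil n_1/100\rceil)$ and get $T\le1.21\ell+E$, after enlarging $C'$. The case $n_1<n_2/100$ is symmetric.

Fix $|\sigma_0|\le1/2$ and put $\Lambda=\ell[\varphi(\sigma_0)+\varphi'(\sigma_0)(\sigma-\sigma_0)]$. This is linear in $(n_1,n_2)$ and is at least $1.57\ell$. Since $\varphi''\le-1$, every pair in the lattice satisfies
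$$T\le\Lambda-\ell(\sigma-\sigma_0)^2/8+E.$$

Consider a path of slope $\sigma_0$ whose weight is within $\xi$ of the maximum between its endpoints. Take a subpath of length $\ell'$ and slope $\sigma'$. Sum the last inequality over the three resulting pieces and use (A.2) for the whole path. This gives
$$\ell'(\sigma'-\sigma_0)^2\le8(\xi+4E).\tag{A.3}$$

Put
$$\ell_1=129E,\qquad\Delta=2\ell_1w,\qquad\ell_0=10^4\Delta.$$
By (A.3), any $\ell_1$ consecutive moves of a geodesic with $|\sigma_0|\le1/2$ include both directions.

**Room.** Let $K$ be $b$-closed, and add the goal to it. A pair $(x,y)$ has room $r$ if $[K]$ contains an $x$–$y$ path, and every such path of weight at least $T_K(x,y)-r$ lies in $K$. Lemma 4.2(1) holds as before. In place of Lemma 4.2(2) we have the following.

(F) If a pair of length $\ell$ has room $\ell w$, then all lattice paths between its states lie in $K$.

Indeed, any two such paths are connected by a sequence of corner flips. If one path lies in $K$, a flipped path lies in $[K]$ because $\lambda=2$. Its weight is at least $0\ge T_K-\ell w$, so it lies in $K$.

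**Lemma A.1.** *Let $\sigma_j=(1+2^{-j/2})/4$. Suppose $(x,y)$ has length at most $2^j\ell_0$, slope $|\sigma|\le\sigma_j$, deficit at most $\Delta$, and room $\ell_0w+4j\Delta$. Then its deficit is zero.*

**Proof.** The case $j=0$ is (F). For $j\ge1$ we may assume that the length exceeds $2^{j-1}\ell_0$. Let $m_0$ and $m_*$ be the states reached after $\lfloor\ell/2\rfloor$ moves on a heaviest path of $[K]$ and on a geodesic, respectively.

By (A.3), the slopes of the four halves differ from $\sigma$ by at most
$$4\sqrt{\Delta/(2^{j-2}\ell_0)}=0.08\cdot2^{-j/2}\le\sigma_{j-1}-\sigma_j.$$
So for every $m$ between $m_0$ and $m_*$ on their antidiagonal, the slopes of $(x,m)$ and $(m,y)$ are at most $\sigma_{j-1}$ in absolute value. Concavity of $f$ and (A.2) give
$$T(x,m)+T(m,y)\ge T(x,y)-\Delta-4E\ge T(x,y)-2\Delta.\tag{A.4}$$

Move $m$ from $m_0$ to $m_*$ one step at a time. At $m_0$, both halves have deficit at most $\Delta$. Whenever this holds at $m$, (A.4) gives a path of $[K]$ through $m$ with weight at least $T_K(x,y)-4\Delta$. Both halves then have room $\ell_0w+4(j-1)\Delta$, and by induction their deficits are zero.

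Concatenate two geodesics of $[K]$ at $m$. Let $z$ and $z'$ be the states $\ell_1$ moves before and after $m$. By (A.4), the pair $(z,z')$ has room at least $\Delta=2\ell_1w$. By (F), the rectangle between them lies in $K$.

Both stretches use both directions, so this rectangle contains the next state $m'$ of the antidiagonal. Hence $T_K(x,m')\ge T(x,m)-\ell_1w$. By (A.2), $T(x,m')\le T(x,m)+3E$. So $(x,m')$ has deficit at most $\Delta$, and the same argument applies to $(m',y)$.

On reaching $m_*$, we obtain $T_K(x,y)=T(x,y)$. □

**Conclusion.** Let $b\ge\ell_0w+4\Delta\lceil\log_22L\rceil$, a quantity of order $L^{1/3}\log^3L$. Let $P$ be a heaviest route in $[K]$. Every subpath of $P$ is heaviest in $[K]$, and its endpoints have room $b$.

Some subpath of length $\ell_0$ has $|\sigma|\le1/10$. Otherwise all such subpaths would have slopes of one sign exceeding $1/10$ in absolute value, since consecutive ones differ in slope by at most $2/\ell_0$. That is impossible, because $P$ has slope 0 and $\ell_0=o(L)$.

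Grow this subpath one move at a time to obtain nested subpaths $P_n$ of length $n$, for $\ell_0\le n\le2L$. We show that each is a geodesic with $|\sigma|\le1/5$. For $n=\ell_0$, use (F).

Suppose the claim holds below $n$. Then $P_n$ has $|\sigma|\le1/4$, and by (A.2) its endpoints have deficit at most $3E$. By Lemma A.1 it is a geodesic. Apply (A.3) with $\xi=0$ along the chain $P_{\ell_0}\subset P_{2\ell_0}\subset P_{4\ell_0}\subset\dots\subset P_n$. The total change of slope is at most
$$\sum_{i\ge0}\sqrt{32E/(2^i\ell_0)}<1/10,$$
which completes the induction.

Thus $P$ is optimal. There is no trap, and Theorem 3.6 applies. □

### A.3. Proof of Theorem 5.4(2)

For $m$ on the middle antidiagonal, let $F(m)=T(s,m)+T(m,(L,L))$. This is the largest weight of a route through $m$. Put
$$m(\tau)=\bigl(L/2+\lfloor\tau L^{2/3}\rfloor,\ L/2-\lfloor\tau L^{2/3}\rfloor\bigr).$$

We use two known facts. First, the finite-dimensional distributions of $(T(s,m(\tau))-2L)/L^{1/3}$ converge to those of a rescaled Airy$_2$ process minus a parabola ([5]; see also [4]). Second, on a compact interval, the law of the increments of this limit is absolutely continuous with respect to that of a Brownian motion [10].

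The two terms of $F$ depend on disjoint sets of weights, and have the same limit by symmetry. So $(F(m(\tau))-4L)/L^{1/3}$ converges to a sum of two independent copies, which has the same absolute continuity property. Almost surely, therefore, there are rationals $\tau_1<\tau_2<\tau_3$ such that the limit is strictly smaller at $\tau_2$ than at both $\tau_1$ and $\tau_3$. With probability arbitrarily close to one, they can be found in a fixed finite set.

Since $b=o(L^{1/3})$, with probability tending to one there are states $m_1,m_2,m_3$, in this order on the antidiagonal, with
$$F(m_2)<\min\{F(m_1),F(m_3)\}-b.$$
The optimal route is almost surely unique and avoids $m_2$. By symmetry, suppose it crosses the antidiagonal on the side of $m_3$.

Form the $b$-closure of the heaviest route through $m_1$. No admitted route passes through $m_2$. Suppose a newly admitted route crosses at $m$. Its action out of $m$ has been seen, so $m$ or a predecessor of $m$ lies on an earlier admitted route. That route crosses at $m$ or at an adjacent state of the antidiagonal.

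By induction, all admitted routes cross on the side of $m_1$. The closure is therefore a trap, and Lemma 3.5 finishes the proof. □
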